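# A Squared-Logarithmic Law for the Jamming Tolerance of Control Systems with Separate Actuators over Rayleigh Fading Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the largest average jamming power under which a disturbed, unstable linear plant can be stabilized in the $q$th moment, $q\ge1$. A controller with fixed transmission power sends packets over independent Rayleigh fading links to $N$ actuators, which neither communicate with each other nor observe the plant. Coding, buffering, and feedback are arbitrary. Pooling the $N$ receivers would give a tolerable power of order $N$. We prove that with separate actuators it is at most
$$(4+o(1))\,\frac{\ln^2N}{\pi^2\beta\operatorname{arccosh}^2\rho},$$
even if each actuator measures its interference exactly. Here $\rho$ is the spectral radius of the plant and $\beta$ is the smallest sensitivity of a link to jamming. Without the measurements, the constant $4$ becomes $1$. If, in addition, all links are equally sensitive, the tolerable power never exceeds $2/(\beta(\rho-1))$. For every fixed burst allowance of the attacker, both constants are attained with suitable links, provided that each actuator alone can stabilize the plant and the controller has acknowledgments or a known disturbance bound. For fixed $N$, actuators without measurements, and unstable eigenvalues of geometric multiplicity one, we also give a condition for tolerating every burst allowance that is exact except on its boundary.

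## I. Introduction

Wireless links make it cheap to connect one controller to many actuators, but they expose the control loop to jamming. Redundancy is a natural defense. Links to different locations fade independently, so some packets get through even under strong interference. This paper determines how much protection such redundancy can provide.

Stability under denial-of-service attacks has been studied with deterministic attack models [2], [3] and with models in which packet losses depend on the interference power [1], [4]. Cetinkaya, Ishii, and Hayakawa [1] showed that a jammer that stores energy can exploit a disturbance to drive the state arbitrarily far. They then bounded the jamming energy in every time window and obtained sufficient conditions for a bounded first moment, for one link and a given linear controller. Their key estimate uses concavity to compare every attack with one of constant power. They closed by suggesting additional channels and predictive control as ways to increase the tolerance.

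For losses with known statistics, exact stabilizability conditions are available for one actuator with processing capability [5], [6] and for separate sensors [7]. Several actuator channels without such processing are treated in [8]. The control capacity of Ranade and Sahai [9] gives the exact limit for a scalar plant with an i.i.d. actuation gain and no encoder or decoder. These results do not bound what arbitrary protocols can achieve with separate actuators against a jammer that varies its power.

We obtain such bounds for the Rayleigh channel and the attack constraint of [1]. The obstacle is coordination. An actuator that decodes a command does not know how many others decoded it, as in the coordinated attack problem [10]. A varying jamming power makes this number unpredictable, so the actuators jointly apply too little or too much control.

Our main result, Theorem 3.7, shows that the best tolerable power grows like $\ln^2N$ and identifies the leading constant. Its converse covers every protocol and needs only an attacker that observes nothing. On the way, we reduce stabilization with a fixed number of actuators to a one-step game (Theorem 3.1). We also show that the tolerance stays bounded in $N$ when the links are equally sensitive and the actuators do not measure interference (Theorem 3.5).

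The converse constructs a signed combination of jamming powers that looks like a total blackout to each actuator separately. Signed extrapolation and complex analysis play a similar role in the estimation of unseen species [11], [12]. Our protocol for measuring actuators adapts inverse-probability weighting [13].

Section II describes the model, Section III contains the results and proofs, Section IV gives an example, and Section V concludes. We write $\|\cdot\|$ for the Euclidean norm, $v^*$ for the conjugate transpose, $\mathrm i$ for the imaginary unit, and $|\mu|$ for the total variation measure of a signed measure $\mu$. All maps are Borel measurable.

## II. Networked Control with Separate Actuators Under Jamming Attacks

Consider the plant
$$x(t+1)=Ax(t)+\sum_{i=1}^N B_iu_i(t)+w(t),\qquad x(0)=x_0\in\mathbb R^n, \tag{1}$$
where $u_i(t)$ is the input of actuator $i$ and $w(t)$ is the disturbance. The spectral radius of $A$ is $\rho>1$.

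### A. Transmission Failure Model

At each time, the controller sends a packet to each actuator at a fixed power, and the attacker emits interference of power $\phi(t)\ge0$. The normalized interference and the failure indicator of link $i$ are
$$I_i(t)=\beta_i\phi(t)H_i(t),\qquad l_i(t)=\mathbb 1[G_i(t)<I_i(t)+\sigma_i]. \tag{2}$$
The constant $\beta_i>0$ is the sensitivity of the link to jamming, and $\sigma_i>0$ is its normalized noise power. The fading gains $G_i(t),H_i(t)$ are independent exponential variables of mean one. They are independent of everything generated earlier, including $\phi(t)$, the current packets, and $w(0),\dots,w(t-1)$.

At power $\phi$, the failure probability is
$$p_i(\phi)=1-\frac{e^{-\sigma_i}}{1+\beta_i\phi}, \tag{3}$$
which is the Rayleigh outage model used in [1]. We write $\mathbb E_\phi$ for expectation over the fading of one time step at power $\phi$.

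A *plain* actuator observes $y_i(t)=l_i(t)$. A *sensing* actuator observes $y_i(t)=(G_i(t),I_i(t))$, whether or not decoding succeeds. In both cases, the actuator obtains the content of its packet only when $l_i(t)=0$.

### B. Control Protocols

A *protocol* consists of a random seed shared by all devices, an encoder, and one decoder for each actuator.

- The packets sent at time $t$ are real vectors of any length. They may depend on the seed, on $x(0),\dots,x(t)$, and on all observations and jamming powers before time $t$.
- The input $u_i(t)$ may depend on the seed and on the *record* of actuator $i$, that is, its observations and decoded packets up to and including time $t$.

Our impossibility results cover all such protocols. Our constructions use only the state and the acknowledgments $y_i(t)$. Remark 3.3 removes the acknowledgments when a disturbance bound is known.

### C. Attack Model and Jamming Margin

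We use the energy constraint of [1].

**Assumption 2.1.** For an average power $\hat\phi>0$ and a burst allowance $\hat\kappa\ge0$, almost surely,
$$\sum_{t=t_1}^{t_2-1}\phi(t)\le\hat\kappa+\hat\phi\,(t_2-t_1),\qquad 0\le t_1<t_2. \tag{4}$$

Equivalently, the attacker's reserve, defined by
$$b(0)=\hat\kappa,\qquad b(t+1)=\min\{\hat\kappa,\ b(t)+\hat\phi-\phi(t)\}, \tag{5}$$
stays nonnegative. The attack and the disturbance may otherwise depend on the entire past.

Fix $q\ge1$. A protocol *tolerates* $(\hat\kappa,\hat\phi)$ if
$$\sup_t\mathbb E\Big[\|x(t)\|^q+\sum_i\|u_i(t)\|^q\Big]<\infty \tag{6}$$
for every $x_0$, every attack satisfying (4), and every disturbance with $\sup_t\mathbb E\|w(t)\|^q<\infty$. The *jamming margin* $\phi^*(\hat\kappa)$ is the supremum of the values $\hat\phi$ for which such a protocol exists, and is zero if there are none.

An attack is *blind* if it is independent of the fading, the seed, and the disturbance. A disturbance is *nondegenerate* if it is i.i.d., independent of the other random sources, and not supported on an affine hyperplane. The uniform distribution on an arbitrarily small ball is an example.

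A blind attack is *destabilizing* if, for each nondegenerate disturbance, there are $c_0>0$ and $\vartheta>1$ such that every protocol with integrable inputs has $\mathbb E\|x(t)\|^q\ge c_0\vartheta^t$ for all $t\ge1$. Such an attack rules out (6) for all protocols.

## III. Analysis of the Jamming Margin

We first treat a fixed number of actuators, then equally sensitive links, and finally the growth of the margin with $N$.

### A. Stabilization with a Fixed Number of Actuators

For an eigenvalue $\lambda$ of $A$, let $S_\lambda=\{i:\operatorname{rank}[\lambda I-A,\ B_i]=n\}$ and
$$\Gamma_\lambda=\inf_{s\ge0}\ \inf_{k\in\mathbb R^{S_\lambda}}\ \sup_{\phi\ge0}\ e^{s(\hat\phi-\phi)}\,\mathbb E_\phi\Big|1-\sum_{i\in S_\lambda}k_i(1-l_i)\Big|^q. \tag{7}$$

**Theorem 3.1.** *Consider plain actuators.*

*(i) If $|\lambda|^q\Gamma_\lambda<1$ for every eigenvalue with $|\lambda|\ge1$, then one protocol tolerates $(\hat\kappa,\hat\phi)$ for all $\hat\kappa\ge0$.*

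*(ii) If $|\lambda|^q\Gamma_\lambda>1$ for an eigenvalue of geometric multiplicity one, then for some $\hat\kappa$ a destabilizing blind attack satisfies (4).*

In (7), $k_i$ is the share of the correction assigned to actuator $i$, and $s$ is the price of jamming energy. The formula is an adversarial, multi-actuator counterpart of the control capacity formula in [9]. The proof uses two lemmas, which also apply to sensing actuators.

**Lemma 3.2.** *Suppose that for each eigenvalue with $|\lambda|\ge1$ there are $s\ge0$, $\theta<|\lambda|^{-q}$, and bounded real functions $k_i^\lambda$, $i\in S_\lambda$, that vanish on failures and satisfy*
$$\mathbb E_\phi\Big|1-\sum_{i\in S_\lambda}k_i^\lambda(y_i)\Big|^q\le\theta e^{s(\phi-\hat\phi)} \tag{8}$$
*for every power $\phi$ that the attack can use. Then a protocol determined by the plant and these functions achieves (6) under Assumption 2.1.*

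*Proof.* Treat conjugate eigenvalues together. Let $E_\lambda$ be the spectral projection onto the real generalized eigenspace $V_\lambda$. For $i\in S_\lambda$, the Hautus test shows that $V_\lambda$ lies in the reachable subspace of $(A,B_i)$.

Each actuator applies inputs from a buffer that is initially zero. Let $z(t)$ be the value that $x(t+n)$ would take if, from time $t$ on, there were no disturbance and no packet arrived. The controller computes $z(t)$ from $x(t)$ and the acknowledgments.

For each $|\lambda|\ge1$ and $i\in S_\lambda$, the packet for actuator $i$ contains $n$ inputs, linear in $z(t)$, that steer $(A,B_i)$ from $0$ to $-E_\lambda z(t)$. The actuator multiplies them by $k_i^\lambda(y_i(t))$ and adds them to its buffer for the times $t,\dots,t+n-1$. With $z_\lambda=E_\lambda z$, this gives
$$z_\lambda(t+1)=\Big(1-\sum_{i\in S_\lambda}k_i^\lambda(y_i(t))\Big)Az_\lambda(t)+A^nE_\lambda w(t). \tag{9}$$

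Choose a norm $\|\cdot\|_\lambda$ on $V_\lambda$ with $\theta^{1/q}\|A\|_\lambda<1$, and put $m(t)=(\mathbb E[e^{sb(t)}\|z_\lambda(t)\|_\lambda^q])^{1/q}$. By (5), $b(t+1)\le b(t)+\hat\phi-\phi(t)$ and $0\le b(t)\le\hat\kappa$. Apply Minkowski's inequality to (9), and use (8) conditionally on the past and $\phi(t)$. For a constant $C$,
$$m(t+1)\le\theta^{1/q}\|A\|_\lambda\,m(t)+Ce^{s\hat\kappa/q}(\mathbb E\|w(t)\|^q)^{1/q}.$$
Thus $z_\lambda$ has a bounded $q$th moment. So does the stable component of $z$, which is driven only by $w$.

Finally, each input and each difference $x(t+n)-z(t)$ is bounded by a constant times the sum of the norms of at most $n$ consecutive values of $z$ and $w$. This proves (6). ∎

**Remark 3.3.** If a bound $\|w(t)\|\le\bar w$ is known, signaling through the plant, as in [14], can replace the acknowledgments. Round the weights to finitely many values, which preserves (8) with a slightly larger $\theta$. Prefix every input sequence with a zero and predict $n+1$ steps ahead. Each participating actuator adds $J_i(t)e_i$ to its input, where the integer $J_i(t)$ labels its current weights. Choose the vectors $e_i$ so that distinct label vectors give values of $\sum_iJ_iB_ie_i$ more than $2\bar w$ apart. The controller then reads the labels from $x(t+1)$, and the added inputs act as a bounded disturbance. ◁

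The next lemma shows that every protocol obeys a recursion resembling (9). Let $\mathcal G_t$ be generated by the seed, the whole disturbance sequence, and the powers and fading gains before time $t$.

**Lemma 3.4.** *Let $v^*A=\lambda v^*$ with $\|v\|=1$ and $|\lambda|>1$. Consider a blind attack and a nondegenerate disturbance. For each $i$, let $\mu_i$ be a signed measure of total mass one on the failure observations of actuator $i$. For sensing actuators, assume also that the powers are i.i.d. and that $|\mu_i|$ is at most a constant multiple of the law of $y_i(t)$.*

*Then, for every $T\ge1$ and every protocol with integrable inputs, there are $\mathcal G_t$-measurable complex variables $Z_t$ and random functions $D_{i,t}$ such that*
$$Z_T=\lambda^{-T}v^*x(T),\qquad Z_{t+1}=Z_t+\sum_iD_{i,t}(y_i(t)),\qquad\int D_{i,t}\,d\mu_i=0. \tag{10}$$
*Almost surely, $D_{i,t}$ is integrable under the law of $y_i(t)$, and it vanishes if $v^*B_i=0$. Moreover, $\mathbb E|Z_0|\ge c_1$ for a constant $c_1>0$ independent of $T$ and the protocol.*

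*Proof.* By (1), $\lambda^{-T}v^*x(T)=W+\sum_iU_i$, where
$$W=v^*x_0+\sum_{t<T}\lambda^{-t-1}v^*w(t),\qquad U_i=\sum_{t<T}\lambda^{-t-1}v^*B_iu_i(t).$$
The variable $U_i$ is a function of the seed and the record of actuator $i$. Keep that record before time $t$, replace its entries at times $t,\dots,T-1$ by failure observations, and integrate these against $\mu_i^{\otimes(T-t)}$. Call the result $U_i^t$.

For plain actuators, $\mu_i$ is a point mass and $U_i^t$ is well defined. For sensing actuators, the corresponding integral of absolute values is at most $C^{T-t}\mathbb E[|U_i|\mid\mathcal G_t]$. Hence $U_i^t$ is well defined and integrable.

Set $Z_t=W+\sum_iU_i^t$. The packets at time $t$ are $\mathcal G_t$-measurable. Therefore $U_i^{t+1}-U_i^t=D_{i,t}(y_i(t))$ for a $\mathcal G_t$-measurable function $D_{i,t}$. On a failure, $U_i^{t+1}$ does not involve the packet at time $t$, and Fubini's theorem gives $\int D_{i,t}\,d\mu_i=0$.

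Each $U_i^0$ depends only on the seed. Thus $Z_0$ is the sum of $\lambda^{-1}v^*w(0)$ and an independent variable. We may take $c_1=\inf_{\xi\in\mathbb C}\mathbb E|\lambda^{-1}v^*w(0)-\xi|$, which is positive because $v^*w(0)$ is not constant. ∎

We will use the following consequence twice. *An i.i.d. blind attack is destabilizing if there are $\theta>1/\rho$ and measures $\mu_i$ as in Lemma 3.4 such that*
$$\mathbb E\Big|1+\sum_iD_i(y_i)\Big|\ge\theta\quad\text{for all real integrable }D_i\text{ with }\int D_i\,d\mu_i=0. \tag{11}$$
Here the expectation includes the random power. Indeed, take $|\lambda|=\rho$. Dividing the recursion in (10) by $Z_t\neq0$ and taking real parts gives $\mathbb E[|Z_{t+1}|\mid\mathcal G_t]\ge\theta|Z_t|$. Hence $\mathbb E\|x(T)\|\ge c_1(\rho\theta)^T$, and Jensen's inequality covers $q>1$.

*Proof of Theorem 3.1.* Part (i) follows from Lemma 3.2. For (ii), note that $\Gamma_\lambda\le1$, so $|\lambda|>1$. The multiplicity assumption gives $S_\lambda=\{i:v^*B_i\ne0\}$. Fix $\theta\in(|\lambda|^{-q},\Gamma_\lambda)$.

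For a given $s\ge0$, let $f_\phi(k)$ be the expression under the supremum in (7). We claim that some finitely supported distribution $\Pi_s$ satisfies
$$\int f_\phi(k)\,\Pi_s(d\phi)\ge\theta\qquad\text{for all }k. \tag{12}$$
Choose $\epsilon\in(0,1)$ with $\theta'=\theta/(1-\epsilon)<\Gamma_\lambda$. The functions $f_\phi$ are convex and continuous, and $f_0$ is coercive because $0<p_i(0)<1$. Finitely many of the open sets $\{f_\phi>\theta'\}$ therefore cover the compact convex set $\{\epsilon f_0\le\theta\}$. By the minimax theorem, a mixture of these $f_\phi$ is at least $\theta'$ on that set. Give this mixture weight $1-\epsilon$ and the power $0$ weight $\epsilon$. This proves (12).

Choose $\delta>0$ with $\theta e^{-2\delta\hat\phi}>|\lambda|^{-q}$, and an integer $J\ge1$ with $e^{J\delta\hat\phi}\prod_ip_i(0)\ge\theta$. Then $\Pi_{J\delta}$ can be taken to be the point mass at $0$. Put $s_0=J\delta$ and $s_j=(J-j+1)\delta$ for $1\le j\le J$. Let $M\ge\hat\phi$ bound the supports of all $\Pi_{s_j}$, and set $\hat\kappa=JM$.

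When $b(t)\in[jM,(j+1)M)$, the attacker draws $\phi(t)$ from $\Pi_{s_j}$. This attack is blind and keeps $b(t)\ge0$. Let $\Psi$ be continuous, with slope $(J-j)\delta$ on $[jM,(j+1)M]$ for $j<J$, and constant beyond $JM$. From the $j$th interval, one step reaches only an adjacent interval, so the slopes encountered lie in $[s_j-2\delta,s_j]$. The reserve rises by at most $\hat\phi$, and therefore
$$\Psi(b(t+1))-\Psi(b(t))\ge s_j(\hat\phi-\phi(t))-2\delta\hat\phi.$$

In (10), $D_{i,t}(y_i)$ is a multiple of $1-l_i$ and vanishes for $i\notin S_\lambda$. Dividing by $Z_t$, taking real parts, and using (12), we obtain
$$\mathbb E\big[e^{\Psi(b(t+1))}|Z_{t+1}|^q\mid\mathcal G_t\big]\ge\theta e^{-2\delta\hat\phi}\,e^{\Psi(b(t))}|Z_t|^q.$$
Since $\Psi(b(T))\le\Psi(b(0))$, it follows that $\mathbb E\|x(T)\|^q\ge c_1^q(|\lambda|^q\theta e^{-2\delta\hat\phi})^T$. ∎

### B. Effects of Jamming on Equally Sensitive Links

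The remaining results need no assumption on eigenvalue multiplicities.

**Theorem 3.5.** *Consider plain actuators with $\beta_i=\beta$ for all $i$. For all $N$, $B_i$, $\sigma_i$, $\hat\kappa$, and $q\ge1$,*
$$\phi^*(\hat\kappa)\le\frac{2}{\beta(\rho-1)}. \tag{13}$$
*If every $(A,B_i)$ is stabilizable and $\sigma_i=\sigma$ is fixed, then $\phi^*(0)$ converges to this bound as $N\to\infty$.*

For the constructions below, we use Rosenthal's inequality [15]: independent centered variables satisfy
$$\mathbb E\Big|\sum_i X_i\Big|^q\le C_q\Big[\Big(\sum_i\mathbb EX_i^2\Big)^{q/2}+\sum_i\mathbb E|X_i|^q\Big],\qquad q\ge2.$$
Consequently, if weights $k_i=k_i(y_i)$ satisfy $\max_i\sup|k_i|\to0$ and $\sup_\phi\sum_i\mathbb E_\phi k_i^2\to0$ as $N\to\infty$, then for every $q\ge1$, uniformly in $\phi$,
$$\Big(\mathbb E_\phi\Big|1-\sum_ik_i\Big|^q\Big)^{1/q}\le\Big|1-\sum_i\mathbb E_\phi k_i\Big|+o(1). \tag{14}$$

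*Proof of Theorem 3.5.* Put $r=\beta\hat\phi$. Independently at each time, let the attacker stay silent with probability $1/(2+r)$ and use the power $\hat\phi$ otherwise. The variable $X=1+\sum_iD_i(y_i)$ in (11) has $\mathbb E_\phi X=1+d/(1+\beta\phi)$ for a constant $d$. Thus $(1+r)\mathbb E_{\hat\phi}X-\mathbb E_0X=r$, and
$$\mathbb E|X|\ge\frac{(1+r)|\mathbb E_{\hat\phi}X|+|\mathbb E_0X|}{2+r}\ge\frac r{2+r}.$$
This exceeds $1/\rho$ when $r>2/(\rho-1)$, which proves (13).

For $r<2/(\rho-1)$, take $k_i=\frac{2(1+r)e^\sigma}{(2+r)N}(1-l_i)$. Then $|1-\sum_i\mathbb E_\phi k_i|\le r/(2+r)<1/\rho$ for $\phi\in[0,\hat\phi]$. Apply (14) and Lemma 3.2 with $s=0$. ∎

**Remark 3.6.** The ceiling (13) requires both separate actuators and a varying power. Consider identical links with failure probability $p$, and stabilizable pairs $(A,B_i)$.

If one actuator could use all $N$ receivers, its failure probability would be the log-concave function $p^N$. Weight one on success then satisfies (8) with $\theta=p(\hat\phi)^N$. The proof of Lemma 3.2 gives a margin of at least $(1-o(1))Ne^{-\sigma}/(\beta q\ln\rho)$.

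If instead the power is a known constant $\hat\phi$, put $g=1-p(\hat\phi)$. The weights $(1-l_i)/(1+(N-1)g)$ satisfy (8) for $q=2$ with $\theta=(1-g)/(1+(N-1)g)$. Separate actuators then also withstand a power of order $N$. ◁

### C. Growth of the Margin with the Number of Actuators

There are two ways to escape (13). Sensing actuators can adjust their weights to the interference they measure. Plain actuators with different sensitivities can use weights of opposite signs, so that changes in the jamming power nearly cancel. Our main result gives the exact limit of each approach. Define
$$\Phi_N=\frac{\ln^2N}{\pi^2\beta\operatorname{arccosh}^2\rho}. \tag{15}$$

**Theorem 3.7.** *Fix $A$, $q\ge1$, $\hat\kappa\ge0$, and $\beta>0$. Let $c=1$ for plain actuators and $c=4$ for sensing actuators. The following statements hold as $N\to\infty$.*

*(i) For all $B_i$, $\sigma_i$, and $\beta_i\ge\beta$,*
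$$\phi^*(\hat\kappa)\le(c+o(1))\Phi_N.$$
*The bound is enforced by an i.i.d. blind attack, and the $o(1)$ term depends only on $N$ and $\rho$.*

*(ii) Suppose that every $(A,B_i)$ is stabilizable and $\sigma_i=\sigma$ is fixed. Then*
$$\phi^*(\hat\kappa)\ge(c-o(1))\Phi_N$$
*for sensing actuators with $\beta_i=\beta$, and for plain actuators with suitably chosen $\beta_i\ge\beta$.*

*(iii) In the setting of (ii), again with suitable $\beta_i$ in the plain case, a single protocol tolerates the average power $(c/8-o(1))\Phi_N$ for all burst allowances simultaneously.*

The leading constant does not depend on the moment order or the noise power. To see the mechanism, put $\zeta=1/(\beta\phi)$. The mean total weight is an analytic function of $\zeta$ that vanishes at $\zeta=0$, which represents a blackout. It must be close to one at all admissible powers. Averaging over $N$ links allows this function to reach a size of about $\sqrt N$ at complex arguments, and that size limits how fast it can rise from zero.

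For $\tau,\nu>0$ with $a=\tau/\nu<\pi/2$, define
$$\zeta(\alpha)=\frac12\Big(\frac{\cosh\alpha}{\cos a}-1\Big),\qquad\zeta_j=\zeta(j\pi/\nu),\qquad\gamma_j=\frac{(-1)^j\tau\sinh\tau}{\tau^2+\pi^2j^2},\quad j\in\mathbb Z. \tag{16}$$
Then $\zeta(\pm\mathrm ia)=0$, and the real axis is mapped onto $[\zeta_0,\infty)$. The partial fraction expansion of $\coth$ gives $\sum_j|\gamma_j|=\cosh\tau$. For fixed $\tau$ and $\nu\to\infty$,
$$\bar\phi:=\frac1{\beta\zeta_0}\sim\frac{4\nu^2}{\beta\tau^2}. \tag{17}$$
Let $\Omega_\Delta$ be the image under $\zeta(\cdot)$ of the strip $|\operatorname{Im}\alpha|\le\Delta$, where $\pi/2\le\Delta<\pi$. In particular, $\Omega_{\pi/2}=\{\operatorname{Re}\zeta\ge-1/2\}$.

The first lemma is a version for strips of a classical interpolation formula for functions of exponential type [16].

**Lemma 3.8.** *If $f$ is analytic near $\Omega_\Delta$ and $|f|\le M$ on $\Omega_\Delta$, then*
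$$\Big|f(0)-\sum_j\gamma_jf(\zeta_j)\Big|\le\varepsilon M,\qquad\varepsilon=\frac{a\sinh\tau}{(\Delta-a)\sinh(\nu\Delta)}. \tag{18}$$

*Proof.* Integrate
$$\frac{a\sinh\tau\;f(\zeta(\alpha))}{(\alpha^2+a^2)\sin(\nu\alpha)}$$
around the rectangle $|\operatorname{Im}\alpha|\le\Delta$, $|\operatorname{Re}\alpha|\le(m+\frac12)\pi/\nu$, with $m$ an integer. The residue at each of $\pm\mathrm ia$ is $-f(0)/2$, and the residue at $j\pi/\nu$ is $\gamma_jf(\zeta_j)$. On the vertical sides $|\sin(\nu\alpha)|\ge1$, so their contribution vanishes as $m\to\infty$. On the horizontal sides,
$$|\sin(\nu\alpha)|\ge\sinh(\nu\Delta),\qquad|\alpha^2+a^2|\ge(\operatorname{Re}\alpha)^2+(\Delta-a)^2.$$
Integrating these bounds gives (18). ∎

The second lemma is a special case of Fefferman's martingale inequality [17]. It lets us prove the converse for the first moment.

**Lemma 3.9.** *Let $(X_i,h_i)$ be independent pairs of real random variables with $\mathbb EX_i=0$, $|h_i|\le\delta$, and $\sum_i\mathbb Eh_i^2\le\delta^2$. Then $\sum_i\mathbb E|X_ih_i|\le C\delta\,\mathbb E|\sum_iX_i|$ for an absolute constant $C$.*

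*Proof.* Put $R=(\sum_iX_i^2)^{1/2}$ and $\Lambda=\sum_i\mathbb E|X_ih_i|$. Two applications of the Cauchy–Schwarz inequality give $\Lambda^2\le\mathbb ER\cdot\mathbb E[R\sum_ih_i^2]$. Since $R\le|X_i|+(\sum_{j\ne i}X_j^2)^{1/2}$, independence gives
$$\mathbb E[Rh_i^2]\le\delta\,\mathbb E|X_ih_i|+\mathbb ER\cdot\mathbb Eh_i^2.$$
Hence $\Lambda^2\le\delta\Lambda\,\mathbb ER+(\delta\,\mathbb ER)^2$, so $\Lambda\le2\delta\,\mathbb ER$. The Marcinkiewicz–Zygmund inequality [15] bounds $\mathbb ER$ by an absolute constant times $\mathbb E|\sum_iX_i|$. ∎

*Proof of Theorem 3.7(i).* Fix $0<\tau<\operatorname{arccosh}\rho$ and $\eta>0$. Take $\Delta=\pi/2$ for sensing actuators, and fix $\Delta\in(\pi/2,\pi)$ for plain ones. Put $\nu=(1+\eta)\ln N/(2\Delta)$. Then $\varepsilon=O(N^{-(1+\eta)/2})$, and $1/\zeta_0$ is of order $\ln^2N$. All estimates below are uniform in the link parameters.

*Step 1: The attack.* Independently at each time, the attacker uses the power $1/(\beta\zeta_j)$ with probability $|\gamma_j|/\cosh\tau$. Every power is at most $\bar\phi$, so (4) holds with $\hat\phi=\bar\phi$ and any $\hat\kappa$. Let $P_{ij}$ be the law of $y_i$ at the $j$th power. At that power, $I_i$ is exponential with rate $r_i\zeta_j$, where $r_i=\beta/\beta_i\in(0,1]$.

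*Step 2: Removing rare successes.* For plain actuators, let $P'_{ij}=P_{ij}$. For sensing actuators, put $L=(1+\eta/2)\ln N$ and call a success *rare* if $I_i>L$. Form $P'_{ij}$ by deleting the rare successes and rescaling the failure part to restore total mass one.

Given $I_i>L$, success has probability at most $e^{-L}$. The deleted mass is therefore at most $2e^{-L}$ times the failure probability, and $P'_{ij}\le(1+2e^{-L})P_{ij}$. Since $Ne^{-L}\to0$,
$$\bigotimes_iP'_{ij}\le(1+o(1))\bigotimes_iP_{ij}\quad\text{uniformly in }j. \tag{19}$$
Write $\mathbb E'_j$ for expectation under the product on the left.

*Step 3: A signed combination that hides the successes.* Let
$$\omega_j=\frac{\gamma_j}{1+\zeta_j},\qquad\omega=\sum_j\omega_j,\qquad Q_i=\sum_j\omega_jP'_{ij}.$$
The set $\Omega_\Delta$ is bounded by a line or a hyperbola branch, with vertex $(\cos\Delta/\cos a-1)/2$ and asymptotic directions $e^{\pm\mathrm i\Delta}$. For small $a$, its distance from each point $-u\le-1$ is thus at least $c_\Delta u$, where $c_\Delta>0$. It follows that $1/(1+\zeta)$, $\zeta/(1+\zeta)$, and $1/(1+r_i\zeta)$ are uniformly bounded on $\Omega_\Delta$. In particular, Lemma 3.8 gives $\omega=1+O(\varepsilon)$.

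On the remaining success observations, let $h_i=dQ_i/dP'_{i0}$. For plain actuators, Lemma 3.8 gives
$$h_i=\frac{1+r_i\zeta_0}{\zeta_0}\sum_j\gamma_j\frac{\zeta_j}{(1+\zeta_j)(1+r_i\zeta_j)}=O(\varepsilon/\zeta_0),$$
because the sampled function vanishes at $\zeta=0$. For sensing actuators,
$$h_i=\frac{e^{r_i\zeta_0I_i}}{\zeta_0}\sum_j\gamma_j\frac{\zeta_je^{-r_i\zeta_jI_i}}{1+\zeta_j}=O\big(e^{I_i/2}\varepsilon/\zeta_0\big).$$
Here we used $|e^{-r_i\zeta I_i}|\le e^{I_i/2}$ on $\Omega_{\pi/2}$, and $\zeta_0I_i\le\zeta_0L\to0$. The conditional probability of success given $I_i$ is at most $e^{-I_i}$. In both cases, therefore,
$$\max_i\sup|h_i|=O(N^{-\eta/4}\ln^2N),\qquad\sum_i\mathbb E'_0h_i^2=O(N^{-\eta}\ln^4N), \tag{20}$$
where for the moment $h_i=0$ on failures.

Now redefine $h_i$ on failures as the constant that makes $\mathbb E'_0h_i=0$. Failure has probability at least $1/2$ under $P'_{i0}$, so (20) remains valid. The measure
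$$\mu_i=(Q_i-h_iP'_{i0})/\omega$$
has total mass one and is carried by failures. Also, $|\mu_i|$ is at most a constant multiple of the law of $y_i$ under the attack. Thus Lemma 3.4 applies.

*Step 4: The one-step bound.* Let $X=1+\sum_iD_i(y_i)$ be as in (11). Since $\int D_i\,d\mu_i=0$,
$$\sum_j\omega_j\mathbb E'_jX=\omega+\sum_i\int D_i\,dQ_i=\omega+\sum_i\mathbb E'_0\big[(D_i-\mathbb E'_0D_i)h_i\big].$$
By Lemma 3.9 and (20), the last sum has modulus at most $o(1)\,\mathbb E'_0|X-\mathbb E'_0X|$, and hence at most $o(1)\,\mathbb E'_0|X|$. The index $j=0$ has a fixed positive probability under the attack. Using (19), we conclude that
$$\omega\le\sum_j|\gamma_j|\,\mathbb E'_j|X|+o(1)\,\mathbb E'_0|X|\le(1+o(1))\cosh\tau\;\mathbb E|X|.$$
Since $\cosh\tau<\rho$, condition (11) holds for large $N$. By (17),
$$\phi^*(\hat\kappa)\le\bar\phi\sim\frac{(1+\eta)^2\ln^2N}{\beta\Delta^2\tau^2}.$$
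Let $\eta\downarrow0$, $\tau\uparrow\operatorname{arccosh}\rho$, and, for plain actuators, $\Delta\uparrow\pi$. ∎

*Proof of Theorem 3.7(ii) and (iii).* Fix $\tau>0$ and $\eta\in(0,1)$. With $\zeta=\zeta(\alpha)$, define
$$K(\zeta)=\frac{\cos(\nu\alpha)}{\cosh\tau},\qquad F(\zeta)=\frac{K(\zeta)}{1+\zeta}.$$
Since $\cos(\nu\alpha)$ is even, $K$ is a single-valued analytic function on $\mathbb C\setminus(-\infty,-1-\zeta_0]$, the image of the strip $|\operatorname{Im}\alpha|<\pi$. It satisfies $K(0)=1$ and $|K|\le e^{\pi\nu}$. On $\operatorname{Re}\zeta\ge-1/2$, it satisfies $|K|\le e^{\pi\nu/2}$.

For $\zeta=1/(\beta\phi)$, with $F(\infty)=0$ at $\phi=0$, we have
$$|F(\zeta)|\le1/\cosh\tau\ \text{ for }\phi\le\bar\phi,\qquad|F(\zeta)|\le1\ \text{ for all }\phi. \tag{21}$$
Indeed, $\alpha$ is real when $\phi\le\bar\phi$, and lies between $0$ and $\mathrm ia$ otherwise. We construct weights that meet the hypotheses of (14) and satisfy
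$$\sum_i\mathbb E_\phi k_i=1-F(\zeta)+o(1)\quad\text{uniformly in }\phi\ge0. \tag{22}$$

*Step 1: Sensing actuators.* Put $\nu=(1-\eta)\ln N/\pi$ and
$$\psi(y)=e^{-y}+\frac1{2\pi\mathrm i}\int_{-1/2-\mathrm i\infty}^{-1/2+\mathrm i\infty}\frac{1-K(\xi)}{\xi(1+\xi)}\,e^{\xi y}\,d\xi,\qquad y\ge0.$$
On this line, $|\xi(1+\xi)|=1/4+(\operatorname{Im}\xi)^2$. Thus $\psi$ is real and continuous, with $|\psi(y)|\le3e^{(\pi\nu-y)/2}$.

The fraction in the integral is analytic and $O(|\xi|^{-2})$ to the right of the line. By Fubini's theorem and Cauchy's formula,
$$\mathbb E_\phi\psi(I_i)=\zeta\int_0^\infty\psi(y)e^{-\zeta y}dy=\frac{\zeta}{1+\zeta}+\frac{1-K(\zeta)}{1+\zeta}=1-F(\zeta).$$
The case $\phi=0$ follows by continuity. Define
$$k_i=N^{-1}e^{\sigma+I_i}\,\psi(I_i)\,(1-l_i)\,\mathbb 1[I_i\le\ln N].$$
Given $I_i$, success has probability $e^{-\sigma-I_i}$. Hence (22) holds with error at most $3N^{-\eta/2}$. Moreover,
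$$|k_i|\le3e^\sigma N^{-\eta/2},\qquad\sum_i\mathbb E_\phi k_i^2\le9e^\sigma N^{-\eta}.$$

*Step 2: Plain actuators.* Put $\nu=(1-\eta)\ln N/(2\pi)$. The function $F(\zeta)/\zeta$ is $O(|\zeta|^{-2})$ at infinity. It has residue $1$ at $0$, residue $-K(-1)$ at $-1$, and a jump across the cut. Cauchy's formula gives a real signed measure $\chi$ on $[1,\infty)$ such that
$$1-F(\zeta)=\int\frac{\zeta}{\zeta+u}\,\chi(du)=\int\frac{\chi(du)}{1+u\beta\phi}.$$
This measure has an atom $K(-1)$ at $u=1$, and a density bounded by $e^{\pi\nu}/(\pi u(u-1))$ on $u>1+\zeta_0$. Its total variation satisfies
$$\|\chi\|\le e^{\pi\nu}\big(1+\ln(1+1/\zeta_0)\big)=o(\sqrt N).$$

Split each of the positive and negative parts of $\chi$ into $\lfloor N/2\rfloor$ consecutive portions of equal mass, dividing atoms where necessary. Assign one actuator to each portion, and give any unused actuator weight zero. If a portion has signed mass $\chi_i$, choose a point $u_i$ in it and set
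$$\beta_i=u_i\beta,\qquad k_i=e^\sigma\chi_i(1-l_i).$$
The function $u\mapsto1/(1+u\beta\phi)$ is monotone with values in $[0,1]$. Hence (22) holds with error at most $\|\chi\|/\lfloor N/2\rfloor$. Also, $\sum_i\sup k_i^2=O(\|\chi\|^2/N)\to0$.

*Step 3: Stabilization.* In both cases, (17) gives $\bar\phi\sim c(1-\eta)^2\ln^2N/(\pi^2\beta\tau^2)$. Let $\mathcal E(\phi)$ denote the left side of (14). By (21) and (22),
$$\mathcal E(\phi)\le1/\cosh\tau+o(1)\ \text{ on }[0,\bar\phi],\qquad \mathcal E(\phi)\le1+o(1)\ \text{ on }[0,\infty).$$
Every actuator belongs to every $S_\lambda$ with $|\lambda|\ge1$, so the same weights can serve all these eigenvalues.

For (ii), take $\tau>\operatorname{arccosh}\rho$ and $\hat\phi=\bar\phi-\hat\kappa$. Every power allowed by (4) is at most $\bar\phi$, so Lemma 3.2 applies with $s=0$ for large $N$. Let $\eta\downarrow0$ and $\tau\downarrow\operatorname{arccosh}\rho$.

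For (iii), take $\tau=2\operatorname{arccosh}\rho$, so that $\cosh\tau=2\rho^2-1>\rho^2$. Choose $r\in(1/\cosh\tau,\rho^{-2})$. Then $\mathcal E(\phi)\le(1+o(1))r^{1-\phi/\bar\phi}$ for all $\phi\ge0$. For large $N$, this is (8) with
$$\hat\phi=\bar\phi/2,\qquad s=q\ln(1/r)/\bar\phi,\qquad\theta=(1+o(1))r^{q/2}<\rho^{-q}.$$
Lemma 3.2 now applies for every $\hat\kappa$. Letting $\eta\downarrow0$ gives $\hat\phi=(c/8-o(1))\Phi_N$. ∎

## IV. Numerical Example

We take the plant and channel from the example in [1] and replicate the actuator:
$$A=\begin{bmatrix}0.1&-1\\1.1&1.8\end{bmatrix},\qquad B_i=\begin{bmatrix}0\\1\end{bmatrix},\qquad\beta_i=1,\qquad\sigma_i=0.05.$$
Here $\rho=\sqrt{1.28}\approx1.1314$. The table lists tolerable powers for the first moment. Apart from the first row, they are computed from the formulas in Section III.

| Setting | Tolerable power |
|---|---|
| One actuator with static feedback, as certified in [1] | at least 0.27 |
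| One plain actuator, best protocol | about 7.19 |
| Any number of plain actuators, any protocol | at most 15.23 |
| 100 plain actuators, known constant power | at least 339 |
| One actuator with 100 pooled receivers | at least 770 |

The second row solves $\rho\,p(\hat\phi)=1$. The third is (13), and the last two follow from Remark 3.6.

A design with 100 actuators thus withstands a known constant power of 339. Yet a jammer that uses the power 30, and switches off with probability $1/32$ at each step, defeats every protocol. By the proof of Theorem 3.5, it makes $\mathbb E\|x(t)\|$ grow at least as fast as a constant times $1.06^t$. A test at constant power can therefore greatly overstate the security of a redundant system.

## V. Conclusion

We determined the value of actuator redundancy against jamming over Rayleigh fading links with fixed transmission power. For separate actuators, the margin is at most $(1+o(1))\Phi_N$ without interference measurements and $(4+o(1))\Phi_N$ with them. Both constants are attained under the conditions of Theorem 3.7(ii). Pooled receivers give a margin of order $N$, so letting receivers share packets is worth far more than adding separate ones.

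Two questions remain open. If one protocol must handle all burst allowances, our bounds on the leading constant differ by a factor of eight. For fixed $N$, Theorem 3.1 does not give the exact condition for unstable eigenvalues of higher geometric multiplicity. The optimal weights also rely on accurate link statistics, and the effect of errors in those statistics deserves further study.
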